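# Anticipating Oblivious Opponents with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to anticipate an oblivious opponent in a concurrent stochastic game. The opponent switches among $n$ known policies according to a Markov chain with smallest transition probability $t^*$. A finite *information state machine* must track the belief about the current policy within distance $\lambda$ on every history. Kalat, Sankaranarayanan and Trivedi proved that their synthesis procedure succeeds when $t^*$ exceeds a threshold that is at least $1/(2n)$. We give an algorithm that, for all $t^*>0$ and $\lambda\le1$, returns a machine with at most $(190/(\sqrt n\,t^*\lambda))^{n-1}$ states. For $t^*\le 1/(2n)$ and $\lambda\le1/200$, we prove a lower bound that differs only in the absolute constant. The base of the previous bound, due to Feng and Meng, is larger by a factor of order $\sqrt n\log(1/t^*)$. We also treat $t^*=0$. A switching matrix admits finite machines for all games and all $\lambda$ exactly when an explicit graph on pairs of policies is acyclic, and for each such matrix we find the optimal exponent of $1/\lambda$.

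## 1 Introduction

*Concurrent stochastic games* model two agents who act simultaneously on a shared random system. Kalat, Sankaranarayanan and Trivedi [8] study the case where player $\mathcal P_2$ is *oblivious*. This player follows one of the known policies $\pi_1,\dots,\pi_n$ and switches among them according to a Markov chain with matrix $T$. Player $\mathcal P_1$ maintains a belief about the current policy. In [8], this belief is replaced by a finite *information state machine* (ISM) whose output stays within distance $\lambda$ of it. The completeness theorem [8, Theorem 5] guarantees successful synthesis for every $\lambda>0$ if the smallest entry $t^*$ of $T$ satisfies

$$t^*>\kappa_{\max}=\max_o\frac{\max_i\pi_i(o)}{\sum_i\pi_i(o)+n\max_i\pi_i(o)},$$

where $o$ ranges over the possible observations.

Take the rock-paper-scissors example of [8], in which the opponent has four policies. There $\kappa_{\max}=0.15$ and $t^*=0.12$, so the theorem does not apply. In general $\kappa_{\max}\ge1/(2n)$, and the condition forces a change of policy with probability above $1/4$ in every round. It excludes an opponent who keeps a habit for a hundred rounds on average, and one for whom some switch is impossible. We ask when finite machines exist for such opponents and how large they must be.

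**Contributions.** Let $N^*(n,t,\lambda)$ be the number of ISM states needed in the worst game with $n$ policies and $t^*\ge t$. Our main result is that, for all $n\ge2$, $0<t\le1/(2n)$ and $0<\lambda\le1/200$,

$$\left(\frac{1}{30000\sqrt n\,t\lambda}\right)^{n-1}\le N^*(n,t,\lambda)\le\left(\frac{190}{\sqrt n\,t\lambda}\right)^{n-1}.$$

This determines the optimal memory up to an absolute constant number of bits per policy.

1. *Synthesis:* We prove the upper bound for every $t^*>0$. We keep the worklist scheme of [8], but replace its solver calls by rounding the square roots of the belief coordinates (Sections 3 and 4).
2. *Optimality:* We prove the lower bound against all consistent machines, however they are constructed (Section 5).
3. *Completeness:* We characterize the matrices $T$, zeros allowed, for which finite machines always exist. For these matrices, the size of our machine is within a factor independent of $\lambda$ of the minimum (Section 6).
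4. *Robustness:* We bound the effect of a misspecified positive matrix $T$ without the contraction hypothesis of [8, Theorem 6] (Section 6).

**Related Work.** Positive matrices contract Hilbert's projective metric [2], and this is a standard tool for the stability and approximation of filters [1, 9]. The mere existence of finite machines for $t^*>0$ is therefore not new. The closest quantitative result is by Feng and Meng [6, Theorem 3.1]. They round with a uniform error in Hilbert's metric, which in the worst case gives $(O(\log(1/t^*)/(t^*\lambda)))^{n-1}$ states. Their lower bound for this task concerns two hidden states and has a model-dependent exponent. We keep their guarantee in Hilbert's metric, remove a factor of order $\sqrt n\log(1/t^*)$ from the base, and show that only a constant factor remains to be removed. Our analysis uses a contraction rate that depends on the current belief. Rates of this kind appear in continuous time in the work of Cohen and Fausti [4].

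Chatterjee, Lurie and Saona [3] study finite-state belief tracking in general partially observable games, under the name *monitorability*. They give counterexamples and sufficient conditions, including *primitivity*: all sufficiently long products of update matrices are positive. Our condition in Section 6 is weaker than primitivity and comes with a converse, whose last step is a pumping argument like theirs. The condition builds on Kaijser's subrectangular matrices [7] and resembles fiber-mixing in symbolic dynamics [11].

## 2 Problem Definition

We use the model of [8]. An *arena* $\mathcal G=\langle S,A^{(1)},A^{(2)},P,R\rangle$ has finite sets of states and actions, transition probabilities $P(s'\mid s,a_1,a_2)$ and rewards $R$. A *game* consists of an arena, policies $\pi_1,\dots,\pi_n$ with $n\ge2$, and a row-stochastic $n\times n$ switching matrix $T$. Policy $\pi_i$ plays $a\in A^{(2)}$ at $s$ with probability $\pi_i(s,a)$. We write $[n]=\{1,\dots,n\}$ and $t^*=\min_{i,j}T_{ij}$.

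An *observation* $o=(s,a)\in S\times A^{(2)}$ has *likelihood vector* $\alpha(o)=(\pi_i(s,a))_{i\in[n]}$. A *belief* is a row vector in the probability simplex $\mathcal B_n$, and $b_u$ is the uniform belief. For $\alpha\ge0$ with $\sum_j\alpha_jb_j>0$, put

$$\mathsf{cond}(b,\alpha)_i=\frac{\alpha_ib_i}{\sum_j\alpha_jb_j},\qquad \tau(b,\alpha)=\mathsf{cond}(b,\alpha)\,T.$$

We write $\tau(b,o)$ for $\tau(b,\alpha(o))$ and extend $\tau$ to words. Let $W_o=\operatorname{diag}(\alpha(o))T$ and $W_{o_1\cdots o_k}=W_{o_1}\cdots W_{o_k}$. These matrices have row sums at most $1$, and $\tau(b,\sigma)$ is the normalization of $bW_\sigma$.

A word $\sigma=(s_1,a_1)\cdots(s_k,a_k)$ is a *history* if $b_uW_\sigma\ne0$ and each $s_{r+1}$ can follow $(s_r,a_r)$ under some action of $\mathcal P_1$. Its exact belief is $b_\sigma=\tau(b_u,\sigma)$.

**Remark 1.** Scaling $\alpha$ does not change $\tau$. Hence any finite set of nonzero vectors $\alpha\ge0$ can be realized in a game with one arena state. Scale the vectors so that their sum is below $1$ in every coordinate, create one action for each, and give the remaining probability to one more action. If the vectors are positive, all policies have full support.

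## 3 Information State Machine and Consistency

As in [8], we write $\|x-y\|_{tv}=\sum_i|x_i-y_i|$.

**Definition 1 (Consistent ISM [8]).** An ISM is a deterministic finite automaton over observations, with initial state $m_0$ and a transition function $\delta$ that is defined along every history. Each state $m$ carries a belief $b(m)$, with $b(m_0)=b_u$. The ISM is *$\lambda$-consistent* if $\|b(\delta(m_0,\sigma))-b_\sigma\|_{tv}\le\lambda$ for every history $\sigma$.

For a given game, $N(\lambda)$ denotes the least number of states of a $\lambda$-consistent ISM, or $\infty$ if there is none.

For beliefs $x,y$ with the same support $X$, Hilbert's metric is

$$d_H(x,y)=\max_{j,k\in X}\big(\ell_{jk}(y)-\ell_{jk}(x)\big),\qquad\text{where }\ell_{jk}(x)=\log(x_j/x_k).$$

For $i\in X$, let $\xi_i$ equal $\log(y_i/x_i)$ up to a common additive constant. Then $d_H(x,y)=\max\xi-\min\xi$. We join $x$ to $y$ by the beliefs $x(\theta)\propto(x_ie^{\theta\xi_i})_i$, for $0\le\theta\le1$. The following facts are standard.

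**Lemma 1.** (a) We have $\|x-y\|_{tv}\le d_H(x,y)/2$, and $|\log(y_i/x_i)|\le d_H(x,y)$ for $i\in X$.

(b) Let $W\ge0$ satisfy $xW\neq0$, and let $p(\theta)$ be the normalization of $x(\theta)W$. For $j,k$ in its support, put

$$Q^j_i=\frac{x_i(\theta)W_{ij}}{(x(\theta)W)_j},\qquad\omega_{jk}(\theta)=\sum_i\min(Q^j_i,Q^k_i).$$

Then

$$\frac{\mathrm d}{\mathrm d\theta}\ell_{jk}(p(\theta))=\sum_i(Q^j_i-Q^k_i)\xi_i,\tag{1}$$

and this has absolute value at most $(1-\omega_{jk}(\theta))\,d_H(x,y)$. In particular, neither $\mathsf{cond}$ nor $\tau$ increases $d_H$.

*Proof.* (a) The $\ell_1$ norm of the derivative of $x(\theta)$ is the mean absolute deviation of $\xi$ under $x(\theta)$. This is at most half the range of $\xi$. Next, the numbers $\log(y_i/x_i)$ have range $d_H(x,y)$, with minimum at most $0$ and maximum at least $0$.

(b) Differentiation gives (1). Both $Q^j$ and $Q^k$ are probability vectors, so the positive and negative parts of $Q^j-Q^k$ each have mass $1-\omega_{jk}$. ∎

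### 3.1 Consistency Checking

A uniform contraction estimate gives only $\omega_{jk}\ge t^*$, up to a constant. The next lemma shows that small coordinates contract faster, which lets us round them more coarsely in relative terms.

**Lemma 2.** If $W=\operatorname{diag}(\alpha)T$ and all entries of $T$ are at least $t>0$, then

$$\omega_{jk}(\theta)\ge\frac{t}{\sqrt{\min(p_j(\theta),p_k(\theta))}}.$$

*Proof.* Let $c=\mathsf{cond}(x(\theta),\alpha)$ and $p=cT$, so that $Q_i^j=c_iT_{ij}/p_j$. Assume $p_k\le p_j$. Both $Q^j_i$ and $Q^k_i$ are at least $tc_i/p_j$, so $\omega_{jk}\ge t/p_j$. Also

$$Q^k_i\ge tc_i/p_k\ge(tp_j/p_k)\,Q^j_i,$$

and $tp_j/p_k\le1$ because $p_k\ge t$. Hence $\omega_{jk}\ge tp_j/p_k$. Multiplying the two bounds gives $\omega_{jk}^2\ge t^2/p_k$. ∎

**Definition 2 (Edge Accuracy).** An edge $m\xrightarrow{o}m'$ is *$h$-accurate* if $\big|\sqrt{\tau(b(m),o)_j}-\sqrt{b(m')_j}\big|\le h$ for all $j$.

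**Theorem 1.** Let $t^*>0$ and $0<\lambda\le1$. Suppose that every state of an ISM has a $(t^*\lambda/8)$-accurate outgoing edge for each $o$ with $\alpha(o)\ne0$. Then the ISM is $\lambda$-consistent.

*Proof.* We show by induction on the history $\sigma$ that $x=b(\delta(m_0,\sigma))$ and $y=b_\sigma$ are positive and satisfy $d_H(x,y)\le2\lambda$. Lemma 1(a) then gives the theorem. The claim holds for the empty history.

After one more observation $o$, let $x'=\tau(x,o)$ and $y'=\tau(y,o)$, and let $z$ be the belief of the next machine state. Fix $j,k$ and put $u=\min(x'_j,x'_k)\ge t^*$. By Lemma 1, $d_H(p(\theta),x')\le2\lambda\le2$, and so $\min(p_j(\theta),p_k(\theta))\le e^2u$. Integrating (1) and applying Lemma 2,

$$|\ell_{jk}(y')-\ell_{jk}(x')|\le2\lambda-\frac2e\cdot\frac{t^*\lambda}{\sqrt u}.$$

For $i\in\{j,k\}$, accuracy gives $\sqrt{z_i/x'_i}=1+v_i$ with $|v_i|\le t^*\lambda/(8\sqrt u)\le1/8$. Thus $z_i>0$ and $|\log(1+v_i)|\le\frac87|v_i|$. It follows that

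$$|\ell_{jk}(z)-\ell_{jk}(x')|\le\frac47\cdot\frac{t^*\lambda}{\sqrt u}.$$

Since $4/7<2/e$, the two bounds sum to at most $2\lambda$. ∎

## 4 Information State Machine Synthesis Algorithm

For a mesh $h>0$, define $\mathsf{cell}(b)=(\lfloor\sqrt{b_j}/h\rfloor)_{j\in[n]}$. The algorithm keeps one state for each cell that it reaches.

> **Algorithm 1.** *Input:* a game and a mesh $h$.
>
> 1. Create $m_0$ with belief $b_u$, store it under the key $\mathsf{cell}(b_u)$, and put it on a worklist.
> 2. While the worklist is nonempty, remove a state $m$. For each $o$ with $\alpha(o)\ne0$:
>    - Compute $b'=\tau(b(m),o)$.
>    - If no state has key $\mathsf{cell}(b')$, create one with belief $b'$ and put it on the worklist.
>    - Add an edge labeled $o$ from $m$ to the state with that key.
> 3. Return the machine.

**Theorem 2.** Let $t^*>0$ and $0<\lambda\le1$. With $h=t^*\lambda/8$, Algorithm 1 terminates and returns a $\lambda$-consistent ISM whose number of states is at most

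$$5n\left(\frac{19}{\sqrt n\,t^*\lambda}\right)^{n-1}\le\left(\frac{190}{\sqrt n\,t^*\lambda}\right)^{n-1}.$$

*Proof.* Every edge is $h$-accurate, so by Theorem 1 it suffices to count keys. The vector $(\sqrt{b_j})_j$ lies on the Euclidean unit sphere. Each key therefore names a grid cube of side $h$ in the nonnegative orthant that meets the sphere. These cubes lie between the radii $1-r$ and $1+r$, where $r=h\sqrt n\le1/8$.

The unit ball has volume at most $(2\pi e/n)^{n/2}$, and $(1+r)^n-(1-r)^n\le2nr(9/8)^{n-1}$. Hence the number of keys is at most

$$\frac{2^{-n}(2\pi e/n)^{n/2}\cdot2nr(9/8)^{n-1}}{h^n}=2n\sqrt{\frac{\pi e}2}\left(\frac{9\sqrt{\pi e/2}}{\sqrt n\,t^*\lambda}\right)^{n-1}.$$

Finally, $\sqrt{\pi e/2}<2.1$ and $5n\le10^{n-1}$. ∎

The bound does not depend on the arena or on the action probabilities. Each edge costs one belief update and one table lookup. The policy synthesis of [8, Section 5] requires only $\lambda$-consistency, so it applies to these machines.

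## 5 Memory Lower Bound

The simplex can be covered by $(O(1/\lambda))^{n-1}$ balls of radius $\lambda$. Counting distinguishable beliefs therefore cannot match Theorem 2, and the lower bound must come from errors that accumulate over time.

**Theorem 3.** Let $n\ge2$, $0<t\le1/(2n)$ and $0<\lambda\le1/200$. Let $T$ have all off-diagonal entries equal to $t$. There is a game with switching matrix $T$, one arena state and policies of full support for which

$$N(\lambda)\ge\left(\frac1{30000\sqrt n\,t\lambda}\right)^{n-1}.$$

The proof has three steps. (a) We turn machine states into sets of beliefs that all updates map into one another. (b) We define a width for these sets, and show that one update can move the widest set anywhere in a fixed region with very little loss of width. (c) Since no set is wider, each set can contain the moved set only in a small range of positions. A comparison of volumes then bounds the number of sets.

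Put $d=n-1$ and $\mu=1-nt\ge1/2$, so that $\tau(b,\alpha)_j=\mu\,\mathsf{cond}(b,\alpha)_j+t$. Suppose that every game of the stated kind has a $\lambda$-consistent ISM with at most $N$ states. It suffices to prove the bound for $N$.

**Lemma 3.** There is a nonempty family $\mathcal Z$ of at most $N$ nonempty compact sets of positive beliefs, each of tv-diameter at most $2\lambda$, with the following property. For every $Z\in\mathcal Z$ and every nonzero $\alpha\ge0$, the set $\tau(Z,\alpha)$ is contained in a member of $\mathcal Z$.

*Proof.* Consider machines with state set $[N]$, initial state $1$ and alphabet $\Gamma=(0,\infty)^n$. They form the space $[N]^{[N]\times\Gamma}\times\mathcal B_n^N$, which is compact by Tychonoff's theorem. Consistency on a single word is a closed condition. Finitely many words use finitely many letters, so by Remark 1 any finite set of these conditions can be met. Hence one machine meets all of them.

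Let $Z_m$ be the closure of $\{b_\sigma:\delta(1,\sigma)=m\}$, and discard the empty sets. All coordinates of these beliefs are at least $t$, and consistency gives the diameter bound. Given $m$ and $\alpha$, choose positive vectors that converge to $\alpha$ and all lead from $m$ to the same state $m'$. By continuity, $\tau(Z_m,\alpha)\subseteq Z_{m'}$. ∎

Let $\Delta$ be the largest $d_H$-diameter of a member of $\mathcal Z$. Relabeling the policies preserves $T$. We may thus assume that some member contains beliefs $x^0,y^0$ with $\ell_{12}(y^0)-\ell_{12}(x^0)=\Delta$.

**Lemma 4.** $\Delta\le9\lambda<1/20$.

*Proof.* Choose $\alpha$ with support $\{1,2\}$ such that $\ell_{12}$ equals $-\Delta/2$ at $\mathsf{cond}(x^0,\alpha)$. It then equals $\Delta/2$ at $\mathsf{cond}(y^0,\alpha)$. The two updated beliefs lie in one member of $\mathcal Z$, at tv-distance $2\mu\tanh(\Delta/4)$. Thus $\tanh(\Delta/4)\le2\lambda\le0.01$, which gives the claim. ∎

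For a pair $(x,y)$ in one member of $\mathcal Z$, define its *deficits* by

$$\xi_k=\Delta-\big(\ell_{1k}(y)-\ell_{1k}(x)\big)\ge0,\qquad k\in[n].$$

Then $\xi_1=\Delta$, and $\xi_k$ equals $\log(y_k/x_k)$ up to a common constant, as required in (1).

**Lemma 5.** Let $x,y,z$ lie in one member of $\mathcal Z$, and let $\xi$ be the deficits of $(x,y)$. Put $c=\mathsf{cond}(z,\alpha)$, $p=\tau(z,\alpha)$ and $\bar\xi=\sum_ic_i\xi_i$. The deficits $\xi'$ of $(\tau(x,\alpha),\tau(y,\alpha))$ satisfy

$$\xi'_k\le 1_{\{c_k>0\}}\,\xi_k+2t\left(\frac{\bar\xi}{p_k}+\frac\Delta{p_1}\right).$$

*Proof.* Put $c(\theta)=\mathsf{cond}(x(\theta),\alpha)$ and $\bar\xi(\theta)=\sum_ic_i(\theta)\xi_i$. For our matrix $T$,

$$\sum_iQ_i^k\xi_i=\Big(1-\frac t{p_k(\theta)}\Big)\xi_k+\frac{t\,\bar\xi(\theta)}{p_k(\theta)}.$$

For $k=1$ this is at least $(1-t/p_1(\theta))\Delta$. Integrating (1) therefore gives

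$$\xi'_k\le\int_0^1\left[\Big(1-\frac t{p_k(\theta)}\Big)\xi_k+\frac{t\,\bar\xi(\theta)}{p_k(\theta)}+\frac{t\Delta}{p_1(\theta)}\right]\mathrm d\theta.$$

The coefficient of $\xi_k$ is at most $1$, and it vanishes if $c_k=0$. Each $\ell_{jk}(x(\theta))$ is affine in $\theta$, so $d_H(x(\theta),z)\le\Delta$. Lemma 1 now gives $\bar\xi(\theta)\le e^\Delta\bar\xi$ and $p_j(\theta)\ge e^{-\Delta}p_j$. The claim follows from $e^{2\Delta}\le2$. ∎

We measure width in the coordinates $\psi=(\psi_2,\dots,\psi_n)$, where

$$\psi_k=\ell_{1k}+\frac1d\sum_{l=2}^n\ell_{1l},\qquad\Phi(Z)=\sum_{k=2}^n\Big(\max_Z\psi_k-\min_Z\psi_k\Big).$$

A pair with deficits $\xi$ and *mean deficit* $\eta=\frac1d\sum_{l\ge2}\xi_l$ satisfies

$$\psi_k(y)-\psi_k(x)=2\Delta-\xi_k-\eta.\tag2$$

Let $Z^*\in\mathcal Z$ maximize $\Phi$. For $k\ge2$, let $x^k$ and $y^k$ minimize and maximize $\psi_k$ on $Z^*$, and let $\eta_k$ be the mean deficit of $(x^k,y^k)$. The averaging term in $\psi_k$ forces these mean deficits to be small. This is what produces the factor $\sqrt n$ in Theorem 3.

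**Lemma 6.** $\sum_{k\ge2}\eta_k\le8d\Delta/\sqrt n$.

*Proof.* Apply Lemma 5 with $x=z=x^0$ and $y=y^0$, choosing $\alpha$ so that $c=(n^{-1/2},1-n^{-1/2},0,\dots,0)$. Here $\xi_2=0$, $\bar\xi=\Delta/\sqrt n$, $p_k\ge t$ and $p_1\ge1/(2\sqrt n)$. Hence, for all $k\ge2$,

$$\xi'_k\le2\Delta/\sqrt n+4t\sqrt n\,\Delta\le4\Delta/\sqrt n.$$

The updated pair lies in a member of $\mathcal Z$, so (2) gives $\Phi(Z^*)\ge2d\Delta-8d\Delta/\sqrt n$. Applied to the pairs $(x^k,y^k)$, (2) also gives $\Phi(Z^*)\le2d\Delta-\sum_k\eta_k$. ∎

**Lemma 7.** The map $\psi$ is a homeomorphism from the positive beliefs onto $\mathbb R^d$. There is a closed axis-parallel cube $K$ of side $2/5$ such that $\psi(p)\in K$ implies

$$\frac2{5\sqrt n}\le p_1\le\frac3{2\sqrt n},\qquad\frac1{2n}\le p_k\le\frac3{2n}\quad(k\ge2).$$

*Proof.* The inverse is determined by $\ell_{1k}=\psi_k-\frac1{2d}\sum_l\psi_l$. Also $\ell_{kl}=\psi_l-\psi_k$ for $k,l\ge2$. Center $K$ at $\psi(p^\circ)$, where $p^\circ=(\sqrt d,1,\dots,1)/(d+\sqrt d)$. These formulas give $d_H(p,p^\circ)\le2/5$ whenever $\psi(p)\in K$. Corresponding coordinates of $p$ and $p^\circ$ are then within a factor $e^{2/5}<3/2$. The bounds follow from $\sqrt n\le1+\sqrt d\le\sqrt{2n}$ and $n\le d+\sqrt d\le5n/4$. ∎

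*Proof of Theorem 3.* Fix $z\in Z^*$. For $v\in K$, let $p=\psi^{-1}(v)$. By Lemma 7, every $p_j$ is at least $1/(2n)\ge t$. So $c_j=(p_j-t)/\mu$ defines a belief $c$ with $c_j\le2p_j$. The vector $\alpha^v=(c_j/z_j)_j$ depends continuously on $v$ and satisfies $\tau(z,\alpha^v)=p$.

Apply Lemma 5 to $x^k,y^k,z$ and $\alpha^v$. By Lemma 7, $\bar\xi\le3\Delta/\sqrt n+3\eta_k$. Each deficit with index at least $2$ therefore increases by at most

$$2t\big(2n\bar\xi+\tfrac52\sqrt n\,\Delta\big)\le t\,(17\sqrt n\,\Delta+12n\eta_k).$$

By (2), the gap in $\psi_k$ decreases by at most twice this amount. Summing over $k$ and using Lemma 6,

$$\sum_{k\ge2}\Big(\psi_k(\tau(y^k,\alpha^v))-\psi_k(\tau(x^k,\alpha^v))\Big)\ge\Phi(Z^*)-E,\qquad E=226\,d\sqrt n\,t\Delta.\tag3$$

Define a continuous map $G:K\to\mathbb R^d$ by $G(v)_k=\psi_k(\tau(y^k,\alpha^v))$. We bound the volume of $G(K)$ from both sides.

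For $Z\in\mathcal Z$, let $u^Z_k=\max_Z\psi_k$. Given $v$, choose $Z\supseteq\tau(Z^*,\alpha^v)$. Then $G(v)\le u^Z$ coordinatewise, and (3) gives

$$\sum_k\big(u^Z_k-G(v)_k\big)\le\Phi(Z)-\Phi(Z^*)+E\le E.$$

Thus $G(K)$ is covered by at most $N$ simplices, each of volume $E^d/d!\le(eE/d)^d$.

On the other hand, $d_H(\tau(y^k,\alpha^v),\tau(z,\alpha^v))\le\Delta$, so $\|G(v)-v\|_\infty\le2\Delta\le1/10$. Let $w$ lie in the cube of side $1/5$ concentric with $K$. The map $v\mapsto w+v-G(v)$ sends $K$ into itself, so it has a fixed point by Brouwer's theorem. Hence $w\in G(K)$.

Comparing volumes and using Lemma 4, we obtain $5^{-d}\le N(226\,e\cdot9\sqrt n\,t\lambda)^d$. The theorem follows because $5\cdot226\cdot9e<30000$. ∎

## 6 Completeness and Robustness

We now allow zeros in $T$. We first give a condition on games and then derive an exact condition on matrices. Let $X_\sigma$ be the support of $b_\sigma$.

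**Definition 3 (Merging Game).** A game is *merging* if there is an $L\ge1$ such that, for every history $\sigma w$ with $|w|=L$, the nonzero rows of $W_w$ indexed by $X_\sigma$ all have the same support.

Right multiplication by a nonnegative matrix preserves equality of row supports. The condition for $L$ thus implies the condition for all larger lengths.

**Definition 4 (Signal Extension).** A *signal extension* of a game attaches to each move of $\mathcal P_2$ an observed signal $g$ from a finite set. Policy $i$ plays $(a,g)$ at $s$ with probability $\pi_i(s,a)q_i(g)$, where each $q_i$ is a distribution of full support. Transitions and rewards ignore $g$.

Signals do not change zero patterns, so every signal extension of a merging game is merging. Let $\rho=\rho(T)$ be the largest order of a nonsingular principal submatrix of $T$. Since $T$ has eigenvalue $1$, we have $\rho\ge1$.

**Theorem 4.** (a) For a merging game, there is a constant $C$ such that the following holds for all $0<\lambda\le1$. A variant of Algorithm 1 returns a $\lambda$-consistent ISM with at most $C\,N(\lambda)$ states, and $N(\lambda)\le C\lambda^{1-\rho}$.

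(b) A game that is not merging has an extension with four signals for which $N(\lambda)=\infty$ for all sufficiently small $\lambda$.

The exponent comes from the following lemma, which is a form of Murota's results on powers of bimatroids [10]. We derive it from Edmonds' theorem [5]: the intersection of the independence polytopes of two matroids is the convex hull of the incidence vectors of their common independent sets.

**Lemma 8.** If $|w|=2^n$, then $\operatorname{rank}W_w\le\rho$.

*Proof.* Let the rank be $r\ge1$. The Cauchy–Binet formula gives $r$-subsets $I_0,\dots,I_{2^n}$ of $[n]$ with $\det T[I_{l-1},I_l]\ne0$ for all $l$. Two of them coincide, so we may pass to a cyclic sequence $I_0,\dots,I_q=I_0$.

Consider the column matroid of $[\,\mathrm{Id}\mid T\,]$, with columns $1,\dots,n,1',\dots,n'$. The set $([n]\setminus I)\cup J'$ is a basis exactly when $T[I,J]$ is square and nonsingular. Average the incidence vectors of the $q$ bases $([n]\setminus I_{l-1})\cup I_l'$. By cyclicity, the average gives each pair $\{i,i'\}$ total weight $1$. It therefore also lies in the polytope of the partition matroid of these pairs.

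Its total weight is $n$, so by Edmonds' theorem it is a convex combination of common bases. These have the form $([n]\setminus J)\cup J'$ with $T[J,J]$ nonsingular. The mean of $|J|$ is $r$, so $\rho\ge r$. ∎

The *type* of a history $\sigma$ consists of its last letter, if any, and $X_\sigma$. There are finitely many types. The type of $\sigma$ determines which words $\sigma o$ are histories, and it determines their types.

*Proof of Theorem 4(a).* Let $\beta$ be the least positive entry of the matrices $W_o$, and put $\varepsilon=\beta^L$. Take a history $\sigma w$ with $|w|=L$, and let $X_0\subseteq X_\sigma$ index the nonzero rows. Every entry of $W_w$ in $X_0\times X_{\sigma w}$ lies in $[\varepsilon,1]$. This has two consequences.

- (i) The update by $w$ contracts $d_H$ by the factor $1-\varepsilon$ on beliefs with support $X_\sigma$. Indeed, $Q^j_i\ge\varepsilon x_i(\theta)/\sum_{l\in X_0}x_l(\theta)$ for $i\in X_0$, so $\omega_{jk}\ge\varepsilon$.
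- (ii) Every positive coordinate of an exact belief is at least $\varepsilon/n$. For histories of length at least $L$, the entry bound gives $\varepsilon$. For a shorter history $\sigma$, the positive entries of $b_uW_\sigma$ are at least $\varepsilon/n$ and sum to at most $1$.

Run Algorithm 1 with $h=\lambda\varepsilon^2/(2nL)$ and keys of the form (type, cell), expanding only the observations that the type allows. Each state carries the exact belief of the history along which it was created. By (ii), two exact beliefs with the same key are at $d_H$-distance at most $4h\sqrt{n/\varepsilon}\le2\lambda\varepsilon/L$.

Let a history $\sigma=o_1\cdots o_k$ visit the states $m_0,\dots,m_k$. The state $m_r$ has the type of $o_1\cdots o_r$. Put $z_r=\tau(b(m_r),o_{r+1}\cdots o_k)$, so that $z_0=b_\sigma$ and $z_k=b(m_k)$. By (i) and Lemma 1,

$$d_H(z_0,z_k)\le\sum_{r=1}^kd_H(z_{r-1},z_r)\le\frac{2\lambda\varepsilon}L\sum_{r=1}^k(1-\varepsilon)^{\lfloor(k-r)/L\rfloor}\le2\lambda.$$

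The machine is therefore $\lambda$-consistent.

Let $\nu(\lambda)$ be the least number of sets of tv-diameter at most $2\lambda$ that cover all exact beliefs. Then $\nu(\lambda)\le N(\lambda)$. Among exact beliefs of one type in one such set, (ii) shows that each $\sqrt{b_j}$ varies by at most $\lambda\sqrt{n/\varepsilon}$, which is a fixed multiple of $h$. Hence the machine has $O(\nu(\lambda))$ states. By Lemma 8, the exact beliefs lie in a finite union of polytopes of dimension at most $\rho-1$. So $\nu(\lambda)=O(\lambda^{1-\rho})$. ∎

*Proof of Theorem 4(b).* Take a history $\sigma w$, with $w=o_1\cdots o_L$, that violates Definition 3. Color each pair $0\le r<r'\le L$ by the type of $\sigma o_1\cdots o_r$ and the zero pattern of $W_{o_{r+1}\cdots o_{r'}}$. For large $L$, Ramsey's theorem gives a monochromatic triangle. It yields a factorization $w=w_1vw_2$, with $v$ nonempty, such that:

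- the histories $\sigma_1=\sigma w_1$ and $\sigma_1v$ have the same type;
- the matrix $W=W_v$ has the same zero pattern as $W^2$, and hence as all its positive powers.

Put $X=X_{\sigma_1}$. The rows of $W_{w_1v}$ indexed by $X_\sigma$ are nonnegative combinations of the rows of $W$ indexed by $X$. Since $\sigma w$ is a violation, the nonzero rows among the latter cannot all have the same support. So there are $i_0,j_0\in X$ and indices $i_1,j_1$ with $W_{i_0i_1}>0$, $W_{j_0j_1}>0$ and $W_{i_0j_1}=0$.

There is a path of length $n+2$ from $i_0$ to $i_1$ along positive entries of $W$, and it repeats an interior index $i$. Then $W_{i_0i},W_{ii}>0$. Likewise, there is a $j$ with $W_{j_0j},W_{jj},W_{jj_1}>0$. Both $i$ and $j$ lie in $X$. Moreover $W_{ij}=0$, since otherwise $W_{i_0j_1}>0$. Let $U$ be the support of row $i$. Then $i\in U$, $j\notin U$, and all rows indexed by $U$ are supported in $U$.

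Put $\zeta=\frac12\min(W_{ii},W_{jj})$. Give the signals $0$, $-$ and $+$ likelihoods equal to one quarter of the following vectors:

- for $0$, the all-ones vector;
- for $-$, the vector equal to $1$ on $U$ and $\zeta$ elsewhere;
- for $+$, the vector equal to $1$ at $j$ and $\zeta$ elsewhere.

A fourth signal takes the remaining probability. Attach signal $0$ to all letters of $\sigma_1$. Let $v_\pm$ be $v$ with signal $\pm$ on its first letter and $0$ on the others. Every word $\sigma_1v_-^kv_+^l$ is a history. Let $f(k,l)$ be the mass of its belief outside $U$.

Consider unnormalized beliefs, ignoring the factors $1/4$. Reading $v_-$ multiplies the mass outside $U$ by at most $\zeta$, and coordinate $i$ by at least $2\zeta$. For $v_+$, the corresponding factors are at most $1$ and at least $2\zeta^2$. Hence $f(k,l)\to0$ as $k\to\infty$, for each fixed $l$.

For normalized beliefs, reading $v_+$ changes $b_j$ to $b'_j\ge2\zeta b_j/(b_j+\zeta)$. Equivalently, $1/b_j'\le1/(2\zeta)+1/(2b_j)$. Hence $\liminf_{l\to\infty}f(k,l)\ge\zeta$, for each fixed $k$.

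Now take a $\lambda$-consistent ISM with $N$ states. Choose $k$ with $f(k,l)\le\zeta/4$ for all $l\le N$, and then $l'$ with $f(k,l')\ge3\zeta/4$. The state reached after $l'$ copies of $v_+$ is also reached after some $l\le N$ copies. The two exact beliefs are at tv-distance at least $\zeta$, so $\lambda\ge\zeta/2$. ∎

We can now replace the threshold $t^*>\kappa_{\max}$ by an exact condition on $T$. Let $H(T)$ be the directed graph on $[n]\times[n]$ with edges

$$(i,j)\to(k,l)\quad\text{whenever}\quad T_{ik}>0,\quad T_{jl}>0,\quad T_{il}=0.$$

Its acyclicity can be tested in time $O(n^4)$.

**Theorem 5.** Finite $\lambda$-consistent ISMs exist for all games with switching matrix $T$ and all $\lambda>0$ if and only if $H(T)$ is acyclic. In that case, every such game is merging and has $N(\lambda)=O(\lambda^{1-\rho})$ as $\lambda\to0$. Some such game has $N(\lambda)=\Omega(\lambda^{1-\rho})$.

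*Proof.* *Sufficiency.* Let $H(T)$ be acyclic and $|w|=L=n^2$. Suppose that $W_w$ is positive at $(i_0,i_L)$ and $(j_0,j_L)$, as witnessed by paths $i_0,\dots,i_L$ and $j_0,\dots,j_L$. The pairs $(i_r,j_r)$ cannot form a walk in $H(T)$, so $T_{i_{r-1}j_r}>0$ for some $r$. The path $i_0,\dots,i_{r-1},j_r,\dots,j_L$ shows that $W_w$ is positive at $(i_0,j_L)$. Thus all nonzero rows of $W_w$ have the same support, and Theorem 4(a) applies.

*Necessity.* Let $(i_0,j_0),\dots,(i_q,j_q)=(i_0,j_0)$ be a cycle. The definition of the edges forces $i_r\ne j_r$. By Remark 1, take observations $o_r$ whose likelihood vectors have supports $\{i_{r-1},j_{r-1}\}$, and put $v=o_1\cdots o_q$. Every power of $W_v$ is positive at $(i_0,i_0)$ and $(j_0,j_0)$. It is zero at $(i_0,j_0)$, since a witnessing path would contain a step from some $i_{r-1}$ to $j_r$. The game is therefore not merging. The extension in Theorem 4(b) has the same matrix $T$ and no finite machine for small $\lambda$.

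*The exponent.* Let $H(T)$ be acyclic. We may assume $\rho\ge2$. Choose $J$ with $|J|=\rho$ and $A=T[J,J]$ nonsingular. A nonzero term of $\det A$ shows that $A^{k_0}$ has positive diagonal for some $k_0\ge n^2$. The path argument above then gives $A^{k_0}>0$. By the Perron–Frobenius theorem, $A$ has a positive left eigenvector $x^*$, which we normalize.

For $\alpha$ with support $J$ and a positive belief $x$ on $J$, let $F_\alpha(x)$ be the normalization of $x\operatorname{diag}(\alpha|_J)A$. Since $A$ is nonsingular, $F_\alpha$ is a homeomorphism onto the open set $O$ of normalizations of the vectors $yA$ with $y>0$. The set $O$ contains $x^*$, and each of its points equals $F_\alpha(x^*)$ for some $\alpha$.

We use a standard covering argument for iterated function systems. Choose a closed ball $B\subset O$ centered at $x^*$. By compactness, finitely many of the open sets $F_\alpha(\operatorname{int}B)$ cover $B$. Realize these vectors $\alpha$ in a game by Remark 1.

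Let $y\in B$. Taking $k$ successive preimages gives a word $\sigma$ of length $k$ and a point $y_k\in B$ with $F_\sigma(y_k)=y$. The normalized restriction of $b_\sigma$ to $J$ is the image under $F_\sigma$ of the uniform belief on $J$. Products of $k_0$ of our matrices are positive and finite in number, so by Lemma 1(b) they contract $d_H$ by a common factor below $1$. As $B$ is bounded in $d_H$, these restrictions converge to $y$ as $k\to\infty$.

These exact beliefs are positive on $J$, so by (ii) normalized restriction is Lipschitz on them. Hence $B$ is covered by $\nu(\lambda)$ closed sets of diameter $O(\lambda)$. Since $B$ has dimension $\rho-1$, we get $N(\lambda)\ge\nu(\lambda)=\Omega(\lambda^{1-\rho})$. ∎

**Example 1.** Suppose that $T$ has exactly one zero. If it is $T_{11}$, every edge of $H(T)$ has the form $(1,j)\to(k,1)$ with $k\ne1$. The graph is acyclic, and finite machines always exist. If it is $T_{12}$, then $H(T)$ has a loop at $(1,2)$. Some game then has no finite machine for small $\lambda$, even though $T^2>0$ when $n\ge3$.

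**Robustness.** Suppose that a machine is built by Theorem 2 for a matrix $T_D$ and accuracy $\lambda$, while the opponent uses $T_A$. Let $t_d^*,t_a^*>0$ be the smallest entries of these matrices, and put $\chi=\max_{i,j}\big|\sqrt{(T_A)_{ij}}-\sqrt{(T_D)_{ij}}\big|$.

**Theorem 6.** If $\bar\lambda=(t_d^*\lambda+8\chi)/t_a^*\le1$, then the machine is $\bar\lambda$-consistent under $T_A$.

*Proof.* For a belief $c$, the number $\sqrt{(cT)_j}$ is the $L^2(c)$ norm of $i\mapsto\sqrt{T_{ij}}$. By the triangle inequality, replacing $T_D$ with $T_A$ changes it by at most $\chi$. Under $T_A$, every edge therefore has accuracy $t_d^*\lambda/8+\chi=t_a^*\bar\lambda/8$, and Theorem 1 applies. ∎

## 7 Conclusion

For $t^*\le1/(2n)$ and $\lambda\le1/200$, anticipating an oblivious opponent takes $(n-1)\big(\log_2\frac1{\sqrt n\,t^*\lambda}\pm O(1)\big)$ bits in the worst case, and rounding square roots of beliefs attains this bound. For a general switching matrix, $H(T)$ decides whether finite machines always exist, and $\rho(T)$ gives their worst-case growth rate.

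The constants are not optimized, and we have not evaluated the algorithm experimentally. The game in Theorem 3 has finitely many actions, but the proof does not bound their number. We leave open the optimal size for a fixed number of actions, and for $t^*$ close to $1/n$.
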